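# Two interventional measurements orient almost all edges of a large complete Gaussian network

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consistency results for Bayesian learning of Directed Acyclic Graphs (DAGs) let the number of interventional measurements diverge. We ask what the posterior learns when this number stays fixed and the network grows. We consider complete Gaussian DAGs, for which observational data orient no edge, with parameters drawn from a standard score-equivalent Wishart prior. A single experiment manipulates $m$ of the $q$ variables and is replicated $k$ times. We prove that the expected proportion of wrongly oriented edges vanishes, as $q$ and then $m$ grow, whenever $k\ge2$ and the observational sample size is of larger order than $q$. With one replicate, or with an observational sample proportional to $q$, no method achieves this. We also find the posterior probability of the true interventional equivalence class on the exponential scale. It is governed by a $k$-dimensional random walk, and the recurrence of the planar walk is essential to the proof that two replicates suffice.

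*Some key words:* Bayesian model selection; Causal order; Directed acyclic graph; Intervention; Markov equivalence; Random walk; Wishart distribution.

## 1. INTRODUCTION

Observational data determine a causal network only up to Markov equivalence, and the remaining edges have to be oriented by experiments. Experimental units are often much more expensive than observational ones, while each unit can be measured on very many variables. It is then natural to ask whether the number of variables can take the place of replication.

Most of the theory of causal discovery counts experiments and treats each post-intervention distribution as known. Eberhardt et al. (2005) show that about $\log_2q$ experiments are needed in the worst case, and Hu et al. (2014) reduce this to order $\log\log q$ by randomization. Chevalley et al. (2025) bound the number of misoriented edges under random single-node targets. Finite-sample guarantees are given by Greenewald et al. (2019) for trees and by Zhou et al. (2024) for general chordal graphs, with sample sizes that grow as the error probability decreases. Hauser & Bühlmann (2015) argue, heuristically and by simulation, that one measurement per target can be enough if the imposed value tends to infinity.

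In the Bayesian setting, Castelletti & Peluso (2024) extend the prior construction of Geiger & Heckerman (2002) to interventional data. They prove score equivalence and posterior ratio consistency, even when observational measurements dominate, provided that the interventional sample size diverges. They note that consistency can fail when it is constant. Lungu et al. (2026) obtain exact concentration exponents for two nodes, with both sample sizes diverging.

We study the posterior of Castelletti & Peluso (2024) with a constant interventional sample size, on the largest Markov equivalence class. The contribution has three parts: (i) we determine the posterior probability of the true interventional class, which behaves differently under one, two, and three or more measurements; (ii) we prove that two measurements, even of a plain knock-out, orient all but an arbitrarily small proportion of the edges; (iii) we show that this is impossible with one measurement, with a bounded target, or with $O(q)$ observational measurements. We know of no earlier result giving vanishing orientation error on this class from a bounded number of interventional measurements at a fixed intervention strength.

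## 2. BACKGROUND: COMPLETE DAGS AND INTERVENTIONS

### 2·1. *Markov equivalence*

A complete DAG on $V=\{1,\dots,q\}$ is an ordering of $V$, in which the parents of a node are all its predecessors. The $q!$ complete DAGs form one Markov equivalence class. The structural Hamming distance $\mathrm{SHD}(\mathcal D,\mathcal D')$ between two of them is the number of edges that they orient differently.

### 2·2. *Interventional Markov equivalence*

Let $I\subset V$ be a target of size $m$, with complement $\bar I$, and let $\mathcal I=\{\emptyset,I\}$. Two complete DAGs are $\mathcal I$-Markov equivalent if and only if they agree on all edges between $I$ and $\bar I$ (Hauser & Bühlmann, 2012).

The target nodes cut an ordering into *gaps* numbered $0,\dots,m$. The *layout* of the DAG is $\theta=(u,b)$, where $u=(u_1,\dots,u_m)$ lists the target nodes in order and $b_v$ is the gap of $v\in\bar I$, that is, the number of target nodes preceding $v$. When no gap is empty, the DAGs with a given layout form exactly one $\mathcal I$-Markov equivalence class.

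## 3. BAYESIAN COMPARISON OF CAUSAL ORDERS

### 3·1. *Model formulation*

The true DAG $\mathcal D_0$ is uniform over complete DAGs, and we write $\theta_0=(u^0,a)$ for its layout. Independently, the precision matrix $\Omega$ is Wishart with $q$ degrees of freedom and identity scale. This is the weakly informative choice in the simulations of Castelletti & Peluso (2024).

The data consist of $n$ observational measurements from $\mathcal N_q(0,\Omega^{-1})$, with sum-of-products matrix $S$, and of $k$ interventional measurements, which form the columns of a $q\times k$ matrix $X$. In the latter, the variables in $I$ are independent $\mathcal N(0,\delta)$, and every other variable keeps its conditional law given its parents. The variance $\delta\ge0$ is fixed, and $\delta=0$ is a knock-out. We allow $n=\infty$, meaning that $\Omega$ is observed.

The conditional law of $\mathcal D_0$ given the data is the posterior obtained from the marginal likelihood (6) of Castelletti & Peluso (2024). Observational data alone leave it uniform.

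### 3·2. *Measures of posterior uncertainty*

Let $\mathcal D$ be a draw from the posterior, and define
$$
\mathrm{err}=E\{\mathrm{SHD}(\mathcal D,\mathcal D_0)\}\Big/\binom q2,\qquad H=-\frac1q\log p(\theta_0\mid\text{data}).
$$
By the triangle inequality, every estimator misorients an expected proportion of at least $\mathrm{err}/2$ of the edges. An orientation with posterior probability $p$ contributes the concave function $2p(1-p)$ to the error, so $\mathrm{err}$ cannot increase when data are added.

We fix $k$ and $\delta$, let $q\to\infty$, and then let $m\to\infty$. We write $Z=o_*(1)$ if $\lim_m\limsup_qP(|Z|>s)=0$ for every $s>0$, and $Z=O_*(1)$ if $\lim_{s\to\infty}\limsup_m\limsup_qP(|Z|>s)=0$. With probability tending to one no true gap is empty, and then $e^{-qH}$ is the posterior probability of $[\mathcal D_0]_{\mathcal I}$. Before the experiment, $H=\log m+O_*(1)$.

## 4. THEORETICAL PROPERTIES

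We first describe how much uncertainty each measurement removes.

PROPOSITION 1. *(Probability of the true class) If $n/q\to\infty$, then*
$$
H=\begin{cases}\frac12\log m+O_*(1),&k=1,\\ \{1+o_*(1)\}\log\log m,&k=2,\\ O_*(1),&k\ge3.\end{cases}
$$

*Proof.* See Section S3 of the Supplementary material. □

The three orders are those of $\log\mathcal G_k(m)$, where $\mathcal G_k(d)=\sum_{1\le j\le d}j^{-k/2}$. Informally, a correctly placed node has a $k$-vector of standardized residuals of order one. Moving the node past a target node adds a random increment to this vector. The plausible gaps are therefore the times at which a $k$-dimensional random walk is near the origin, and there are about $\mathcal G_k(m)$ of them. The boundary between bounded and unbounded $H$ is thus the boundary between transience and recurrence found by Pólya (1921).

Our main result shows that orientation is already possible in the recurrent case $k=2$.

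PROPOSITION 2. *(Two measurements suffice) If $k\ge2$ and $n/q\to\infty$, then*
$$
\lim_{m\to\infty}\limsup_{q\to\infty}\mathrm{err}=0.
$$

*Proof.* See Section S4 of the Supplementary material. □

For any tolerance there is therefore a fixed number of variables whose manipulation, in two units, orients all sufficiently large networks to that tolerance. Almost all of the edges so oriented join two variables that were never manipulated. The proof shows that layouts which fit the data but are far from the truth number at most $(\log m)^{(1-\gamma)q}$ for some $\gamma>0$. By Proposition 1 the posterior is spread over about $(\log m)^q$ layouts, so the far ones carry negligible mass.

Each of the three resources in Proposition 2 is needed.

PROPOSITION 3. *(Necessity) For all $n$ and $k$, $\liminf_q\mathrm{err}\ge1/(m+2)$. Moreover, suppose that $k=1$, or that $n\le\beta q$ for a constant $\beta$. Then there is $c>0$, not depending on $m$, such that $\liminf_q\mathrm{err}\ge c$ for every $m$.*

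*Proof.* See Section S5 of the Supplementary material. □

A single measurement thus removes half of the prior uncertainty about the class, yet leaves a fixed proportion of edges wrong, even if $\Omega$ is known.

## 5. DISCUSSION

The results are averages over the prior and say nothing about a worst-case precision matrix. Under this prior, the marginal variance of a variable has a law that does not depend on $q$, whereas the conditional variance at position $j$ is about $1/j$. An intervention of ordinary size therefore breaks a tight linear relation, and its effect is recorded by all later variables. This matters for Bayesian sample size calculations, which may be very optimistic for dense graphs when they are averaged over such a prior.

The proof of Proposition 2 gives very slow convergence in $m$ and no efficient algorithm. We leave open the rate of the error, the case where $m$ is proportional to $q$, and whether two measurements suffice in polynomial time.

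## SUPPLEMENTARY MATERIAL

### S1. *Representation of the data*

Unless stated otherwise, constants $c,C$ depend only on $k$ and $\delta$. The symbols $O_P,o_P$ refer to $q\to\infty$ with $m$ fixed. We use the fact that the singular values of an $n\times q$ standard Gaussian matrix, $n\ge q$, lie within $\sqrt n\pm(\sqrt q+s)$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001).

Number the nodes by their position in $\mathcal D_0$. Put $t_l=u^0_l/q$, $t_0=0$, $t_{m+1}=1$ and $\Delta_j=t_{j+1}-t_j$. The $t_l$ converge in law to uniform order statistics, so
$$
E\sum_j\Delta_j^2\to\frac2{m+2},\qquad \max_{v\in\bar I}\left|\frac{a_v}m-\frac vq\right|=o_*(1).\tag{1}
$$

Write $\Omega=GG^\top$, where $G$ is a $q\times q$ standard Gaussian matrix with rows $g_v$. Let $e_j$ be the normalized residual of $g_j$ against $g_{j+1},\dots,g_q$, and let $W_{jv}=e_j^\top g_v$. Then $W$ is lower triangular and $\Omega=W^\top W$. By Bartlett's decomposition its entries are independent, with $W_{jj}^2\sim\chi^2_j$ and $W_{jv}\sim\mathcal N(0,1)$ for $v<j$.

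Let $x_v\in\mathbb R^k$ be the rows of $X$, and put
$$
Y=G^\top X,\qquad z_j=Y^\top e_j=\sum_{v\le j}W_{jv}x_v,\qquad \zeta_l=z_{u^0_l}/W_{u^0_lu^0_l}.
$$
For $j\in\bar I$, $z_j$ is the standardized structural noise. We can therefore generate the data by setting $z_j=\varepsilon^\top e_j$ for these $j$, where $\varepsilon$ is a $q\times k$ standard Gaussian matrix independent of $(\mathcal D_0,G,X_I)$.

LEMMA 1. *As $q\to\infty$, $(t,\zeta)$ converges in law. In the limit, given $t$ and a random positive definite matrix $\Lambda$, the $\zeta_l$ are independent $\mathcal N_k(0,\Lambda)$. The matrix $\Lambda$ is independent of $t$, its law does not depend on $m$, and $E\log^+(1/\det\Lambda)<\infty$.*

*Proof.* Let $\Phi_j=\mathrm{Id}+\sum_{v\le j}x_vx_v^\top$. For $j\in\bar I$, given $W_{jj}$ and the earlier rows of $W$ and $X$, we have $W_{jj}x_j\sim\mathcal N_k(0,\Phi_{j-1})$. At such steps a fixed quadratic form of $\Phi_j$ is multiplied by independent factors $1+\chi_1^2/\chi_j^2$, and $\det\Phi_j$ by independent factors $1+\chi_k^2/\chi_j^2$. The variable $\log(1+\chi^2_s/\chi^2_j)$ has mean $s/j+O(j^{-2})$ and variance $O(j^{-2})$. Without target nodes, it follows that $\Phi_j/j$ converges almost surely to a matrix $\Psi$ with $\log\det\Psi\in L^2$.

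The first target position tends to infinity in probability, and each target node adds only $O_P(1)$ to $\Phi_j$. Hence the matrices $\Phi_{u^0_l-1}/u^0_l$ differ from one another by $o_P(1)$, and the first converges in law to $\Psi$, independently of $t$. At $u=u^0_l$, given the earlier rows and $W_{uu}$,
$$
\zeta_l\sim\mathcal N_k\{0,\ \delta\,\mathrm{Id}+(\Phi_{u-1}-\mathrm{Id})/W_{uu}^2\}.
$$
The claim follows with $\Lambda=\delta\,\mathrm{Id}+\Psi$. □

For $A\subset V$, let $Q_A$ be the projection orthogonal to $\{g_v:v\in A\}$. Put
$$
Q_l=Q_{\{v\in\bar I:\,a_v\ge l\}},\qquad f_l=Q_lg_{u^0_l},\qquad \Pi_l=Q_{\{v:\,v>u^0_l\}}.
$$
The matrices $Q_l$ do not involve the target rows. The vector $f_l-W_{u^0_lu^0_l}e_{u^0_l}$ is the projection of $g_{u^0_l}$ on an independent subspace of dimension at most $m$, so its norm is $O_P(1)$.

Let $\mathcal H$ be the grid of mesh $1/q$ in $[-q,q]^{km}$. It has polynomial size in $q$. Let $\zeta^*$ be its point nearest to $\zeta$. Since $Y=\sum_je_jz_j^\top$,
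$$
\|Y-Y^*\|=O_P(1),\qquad Y^*=\varepsilon+\sum_lf_l\zeta_l^{*\top}.\tag{2}
$$

LEMMA 2. *For each $j$, the empirical distribution over the true gap $j$ of*
$$
q^{-1/2}\{\varepsilon^\top g_v,\ (\varepsilon^\top\Pi_lg_v,\ f_l^\top g_v)_{l>j}\}
$$
*converges, jointly with $(t,\zeta)$ and together with its second moments, to the law given $t$ of $\{B(1),(B(t_l),t_l^{1/2}\nu_l)_{l>j}\}$. Here $B$ is a standard Brownian motion in $\mathbb R^k$ and the $\nu_l$ are standard normal, all independent.*

*Proof.* Given $\mathcal D_0$, $\varepsilon$ and the rows following the gap, these vectors are independent, identically distributed and centred Gaussian. Their covariances are inner products divided by $q$. For $l\le l'$, up to $o_P(1)$ we have $\varepsilon^\top\varepsilon/q=\mathrm{Id}$, $\varepsilon^\top\Pi_l\Pi_{l'}\varepsilon/q=\varepsilon^\top\Pi_l\varepsilon/q=t_l\mathrm{Id}$ and $f_l^\top f_{l'}/q=t_l1(l=l')$. The cross terms vanish because $\varepsilon$ is independent of $G$. The law of large numbers gives the claim. □

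Let $\omega_j=\{(j+1)/(m+1)\}^{k/2}$. Under the limit law $E\sum_j\Delta_j\log(1/\omega_j)\le k/2$, and $\kappa=\min_{1\le l\le m}mt_l/l$ is uniform on $(0,1)$ (Daniels, 1945). Thus $\Xi=1+\kappa^{-k/2}(\det\Lambda)^{-1/2}$ satisfies $E\log\Xi\le C$.

LEMMA 3. *Under the limit law, for $0\le i<j\le m$,*
$$
E\Big\{\omega_j\det\Big(\mathrm{Id}+\sum_{i<l\le j}t_l\zeta_l\zeta_l^\top\Big)^{-1/2}\ \Big|\ t,\Lambda\Big\}\le C\,\Xi\,(j-i)^{-k/2}.
$$

*Proof.* Keep the last $s=\lceil(j-i)/2\rceil$ terms, for which $t_l\ge\kappa\omega_j^{2/k}/2$. If $s>k$, the sum of these $\zeta_l\zeta_l^\top$ has determinant distributed as $\det\Lambda\prod_{r=0}^{k-1}\chi^2_{s-r}$ with independent factors, and $E(\chi^2_{s-r})^{-1/2}\le Cs^{-1/2}$. If $s\le k$, bound the left side by one. □

### S2. *Counting layouts*

For a layout $(u,b)$, coefficients $\eta\in\mathcal H$ and an *input* $(G,Y)$, put $A_l=\{v\in\bar I:b_v\ge l\}$ and
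$$
r_v(j)=q^{-1/2}\Big\{Y^\top g_v-\sum_{l>j}(g_{u_l}^\top Q_{A_l}g_v)\eta_l\Big\},\qquad \phi_v(j)=\omega_je^{-\|r_v(j)\|^2/2}.
$$
These depend on $b$ only through $A_{j+1},\dots,A_m$. Define
$$
R=-\frac1q\sum_{v\in\bar I}\log\phi_v(b_v),\qquad L(d)=\frac1q\sum_{v\in\bar I}\ \sum_{b_v<j\le\min(m,b_v+d)}\phi_v(j).
$$
The first measures lack of fit, and the second is a weighted count of the later gaps in which a node would also fit.

From now on the posterior draw is extended to a draw $(\mathcal D,\eta)$ from the law of $(\mathcal D_0,\zeta^*)$ given the data, conditionally independent of everything else. Its layout is denoted by $\theta$.

LEMMA 4. *Let $n/q\to\infty$, and let $\hat G\hat G^\top=nS^{-1}$, with $\hat G=G$ if $n=\infty$. Take either $(\theta_0,\zeta^*)$ or $(\theta,\eta)$, with input either $(G,Y^*)$ or $(\hat G,\hat G^\top X)$. In all four cases $R$ and the $L(d)$ have the same joint limit in law, and this limit satisfies*
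$$
ER\le k,\qquad E\{L(d)/\Xi\}\le C\mathcal G_k(d).
$$

*Proof.* Take $(\theta_0,\zeta^*)$ with input $(G,Y^*)$. Since $f_l^\top g_v=0$ for $l\le a_v$, we have for $j\ge a_v$
$$
r_v(j)=q^{-1/2}\Big\{\varepsilon^\top g_v+\sum_{a_v<l\le j}(f_l^\top g_v)\zeta_l^*\Big\}.
$$
By Lemma 2, the limits of $R$ and $L(d)$ are
$$
\frac k2+\sum_i\Delta_i\log\frac1{\omega_i},\qquad \sum_i\Delta_i\sum_{i<j\le\min(m,i+d)}\omega_j\det\Big(2\,\mathrm{Id}+\sum_{i<l\le j}t_l\zeta_l\zeta_l^\top\Big)^{-1/2}.
$$
Lemma 3 gives the stated bounds.

With input $(\hat G,\hat G^\top X)$, the residuals depend only on inner products, so they are functions of the data, the layout and the coefficients. The truth and the posterior draw therefore give the same law.

To compare the two inputs, choose $\hat G=GT$ with $T=(G^\top SG/n)^{-1/2}$. The matrix $G^\top SG$ is standard Wishart with $n$ degrees of freedom, so $\|T-\mathrm{Id}\|=o_P(1)$. Every $Q_A$ changes by $O(\|T-\mathrm{Id}\|)$, and $\hat G^\top X=TY$. Also $\|G\|$ and $\|Y\|$ are $O_P(\sqrt q)$. By (2), the array $\{r_v(j)\}$ has Euclidean norm $O_P(\sqrt q)$ and changes by $o_P(\sqrt q)$, uniformly over layouts and bounded coefficients. Both $\zeta^*$ and $\eta$ are $O_P(1)$, so $R$ and $L(d)$ change by $o_P(1)$. □

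We use three elementary inequalities.

First, fix $u$ and let $h_v(j)\in[0,1/2]$ depend on $b$ only through $A_{j+1},\dots,A_m$. At stages $j=m,\dots,0$, place each unplaced node $v$ in gap $j$ independently with probability $h_v(j)$. Since $1-h\ge e^{-2h}$,
$$
\sum_b\mu(b)\le1,\qquad \mu(b)=\prod_{v\in\bar I}h_v(b_v)\exp\Big\{-2\sum_{j>b_v}h_v(j)\Big\}.\tag{3}
$$
The same bound holds for the factors belonging to any run of consecutive stages, given the outcome of the stages before it.

Second, if $Z$ has density $p$ and $p'$ is a sub-probability density, Markov's inequality gives the coding bound (Barron, 1985)
$$
P\{p(Z)<e^{-\sqrt q}p'(Z)\}\le e^{-\sqrt q}.\tag{4}
$$
It also holds conditionally.

Third, let $\mathcal B$ be a set of layouts determined by $(\mathcal D_0,G,\varepsilon,X)$. Since $(\theta,\text{data})$ and $(\theta_0,\text{data})$ have the same law, for every $\tau$
$$
P(\theta\in\mathcal B)\le P(H<\tau)+P\{|\mathcal B|>e^{q(\tau-1)}\}+e^{-q}.\tag{5}
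$$
Indeed, the layouts in $\mathcal B$ with posterior probability at most $e^{-q\tau}$ have total mass at most $|\mathcal B|e^{-q\tau}$.

### S3. *Proof of Proposition 1*

*Upper bounds.* Use input $(\hat G,\hat G^\top X)$ and $h_v(j)=\phi_v(j)/(2s)$. Averaging over $u$, $\eta\in\mathcal H$ and $s\in\{1,\dots,m+1\}$ gives a sub-probability on layouts that depends only on the data. Apply (4), keeping the term with $\eta=\zeta^*$ and $s=\lfloor L(m)\rfloor+1$. This gives
$$
H\le R+\log\{1+L(m)\}+2+o_P(1).
$$
There are at most $(m+1)^q$ layouts, so $P\{H>\log(m+1)+s\}\le e^{-qs}$ and $H$ is uniformly integrable. Lemma 4 and $E\log\Xi\le C$ now yield
$$
\limsup_qE\{H-\log\mathcal G_k(m)\}^+\le C.\tag{6}
$$
This proves all three upper bounds, and settles $k\ge3$.

*Lower bound for $k=1$.* By (4) we may suppose that $\Omega$ is observed. For any $k$, and given $X_I$,
$$
(2\pi s)^{-k(q-m)/2}(\det\Omega_{\bar I\bar I})^{k/2}\exp\{-\|(\mathrm{Id}-Q_{\bar I})Y\|_F^2/(2s)\}
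$$
is a density in $X_{\bar I}$. Let $p_*$ be its average over $s\in\{1,\dots,q\}$. We have $\det\Omega_{\bar I\bar I}\ge\prod_{v\in\bar I}W_{vv}^2$, and $\|Y\|_F^2/(qm)=O_*(1)$ by Lemma 1. Keeping the term $s=\lceil\|Y\|_F^2/q\rceil$ gives
$$
p_*(X_{\bar I})\ge m^{-kq/2}e^{-qO_*(1)}\prod_{v\in\bar I}W_{vv}^k.\tag{7}
$$
By (4), the marginal density of $X_{\bar I}$ given $(X_I,\Omega)$ obeys the same bound. The likelihood of $\theta_0$ is at most $\prod_{v\in\bar I}W_{vv}^k$. Its prior probability is the product of the factorials of the gap sizes divided by $q!$. Hence, up to $o_P(1)$, Jensen's inequality and (1) give
$$
-q^{-1}\log p(\theta_0)=-\sum_j\Delta_j\log\Delta_j\ge-\log\sum_j\Delta_j^2\ge\log m-O_*(1).
$$
For $k=1$, Bayes' formula yields $H\ge\frac12\log m-O_*(1)$.

*Lower bound for $k=2$.* The quantity $qE(H)$ is the conditional entropy of $\theta_0$ given the data. Conditioning reduces entropy, so it is at least the sum over $v$ of the entropies of $a_v$ given $X,\Omega,u^0$ and all the other gaps. Writing $\theta_0^{v,j}$ for the layout with $v$ moved to gap $j$, we obtain
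$$
E(H)\ge\frac1q\sum_{v\in\bar I}E\log\Big\{1+\sum_{j>a_v}\frac{p(\theta_0^{v,j}\mid X,\Omega)}{p(\theta_0\mid X,\Omega)}\Big\}.\tag{8}
$$
The prior ratio in (8) is $\Delta_j/\Delta_{a_v}+o_P(1)$. As a function of the DAG, the likelihood is inversely proportional to the product of the observational conditional densities of the target nodes. The move removes $v$ from the parents of $u^0_l$ for $a_v<l\le j$.

Fix such a node $u=u_l^0$. Its conditional density is proportional to $\|\rho\|^k\exp\{-\|Y^\top\rho\|^2/(2\|\rho\|^2)\}$, where $\rho$ is the residual of $g_u$ against the rows of the nodes following $u$. Put
$$
g^+=\Pi_lg_v=\sum_{i\le u}W_{iv}e_i,\qquad g^-=\sum_{i<u}W_{iv}e_i.
$$
The move replaces $\rho=W_{uu}e_u$ by its residual $\rho'$ against $g^+$, and $\|\rho'\|/\|\rho\|=\|g^-\|/\|g^+\|$. The pairs $(\rho,g^-)$ and $(\rho',g^+)$ are orthogonal bases of the same plane. The contribution of $u$ to the log likelihood ratio is therefore
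$$
k\log\frac{\|g^+\|}{\|g^-\|}+\frac{\|Y^\top g^-\|^2}{2\|g^-\|^2}-\frac{\|Y^\top g^+\|^2}{2\|g^+\|^2}.
$$
For a uniformly chosen $v$, we have $\|g^\pm\|^2/q=t_l+o_P(1)$ and
$$
Y^\top g^+=\sum_{i\le u}W_{iv}z_i=\varepsilon^\top\Pi_lg_v+\sum_{a_v<i\le l}(f_i^\top g_v)\zeta_i+O_P(1).
$$
The same holds for $Y^\top g^-$ with the term $i=l$ omitted. Lemma 2 and Fatou's lemma turn (8) into
$$
\liminf_qE(H)\ge E\log\Big(1+\sum_{j>j_0}\frac{\Delta_j}{\Delta_{j_0}}e^{\ell_j}\Big),\tag{9}
$$
where $j_0$ is the gap containing an independent uniform point, $\xi_l=\nu_l\zeta_l$, and
$$
\ell_j=-\sum_{j_0<l\le j}\Big\{\frac{\|\xi_l\|^2}2+\frac{\xi_l^\top B(t_l)}{t_l^{1/2}}+\sum_{j_0<i<l}\Big(\frac{t_i}{t_l}\Big)^{1/2}\xi_i^\top\xi_l\Big\}.
$$

For the rest of this proof, stochastic orders refer to $m\to\infty$ under the limit law. Let $M=\lfloor m^{1/8}\rfloor$ and $\sigma_i=\xi_{j_0+1}+\dots+\xi_{j_0+i}$, extending the sequence $\xi$ if necessary. Since $j_0$ is uniform, $j_0+M\le m$ with probability tending to one. Over these $M$ steps, $t_l$ varies by a factor $1+O_P(M/m)$, $B(t_l)$ varies by $O_P\{(M/m)^{1/2}\}$, and $\sum\|\xi_l\|=O_P(M)$. Hence, uniformly in $i\le M$,
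$$
\ell_{j_0+i}=-\|\sigma_i\|^2/2-t_{j_0+1}^{-1/2}\,\sigma_i^\top B(t_{j_0+1})+o_P(1).
$$

Let $N=\#\{1\le i\le M:\|\sigma_i\|\le2\}$. We bound $N$ by a last-visit argument in the manner of Dvoretzky & Erdős (1951). Given $\Lambda$, $\sigma$ is a random walk with $\sigma_i\sim(\chi_i^2)^{1/2}\mathcal N_2(0,\Lambda)$, so $P(\|\sigma_i\|\le1\mid\Lambda)\ge c_\Lambda/i$ for some $c_\Lambda>0$.

Call $i\le M$ late if $\|\sigma_i\|\le1$ and at most $\lambda$ of the next $M$ positions are within distance 2 of $\sigma_i$. At most $\lambda+1$ indices are late, because all subsequent late indices count against the first one. Taking expectations and using independence of increments gives
$$
c_\Lambda(\log M)\,P(N\le\lambda\mid\Lambda)\le\lambda+1.
$$
Thus $N\ge\log m/\log\log m$ with probability tending to one.

Given $j_0$, the ratios $\Delta_{j_0+i}/\Delta_{j_0}$ are distributed as $E_i/(E+E')$, for independent standard exponential variables that are also independent of the walk. The sum in (9) is therefore at least $Ne^{-O_P(1)}$. As the logarithm in (9) is nonnegative, $\liminf_qE(H)\ge\{1-o(1)\}\log\log m$. Together with (6), this gives $\limsup_qE|H-\log\log m|=o(\log\log m)$. □

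### S4. *Proof of Proposition 2*

By monotonicity take $k=2$, and fix $\gamma\in(0,1)$. Call a layout $(u,b)$ *$\gamma$-far* if there are $y_0,y\in\{1,\dots,m\}$ such that
$$
F_0=\{v:a_v<y_0,\ b_v\ge y\},\qquad J_0=\{l\ge y_0:u^0_l\in\{u_1,\dots,u_y\}\}
$$
satisfy $|F_0|\ge\gamma q$ and $|J_0|\ge\gamma m$. Steps 1 to 4 show that
$$
\lim_m\limsup_qP(\theta\text{ is }\gamma\text{-far})=0.\tag{10}
$$

*Step 1: choice of a window.* For a $\gamma$-far layout, let $w\in\{0,\dots,m\}$ maximize $|J_0\cap[1,w]|-\gamma w/2$. The maximum is positive, so $w\ge y_0$. Put $J=J_0\cap[1,w]$ and $F=\{v:a_v<w,\ b_v\ge y\}$. Then
$$
|F|\ge\gamma q,\qquad |J\cap(i,w]|\ge\gamma(w-i)/2\quad(0\le i<w).\tag{11}
$$

*Step 2: a first moment bound.* Condition on $\mathcal D_0$. Fix an index $\iota=(u,\eta,\zeta',y,w,J,F)$, where $\eta,\zeta'\in\mathcal H$, $F\subset\{v:a_v<w\}$, $J\subset[1,w]$, and $u^0_l\in\{u_1,\dots,u_y\}$ for all $l\in J$. The number of indices is at most $2^q$ times a polynomial in $q$. Use the input $(G,\varepsilon+\sum_lf_l\zeta_l'^\top)$ and, for $m\ge3$,
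$$
h_v(j)=\begin{cases}1(j\ge y)/(2m),&v\in F,\\ 0,&v\notin F,\ a_v<w,\ j\ge y,\\ \phi_v(j)/(2\log m),&\text{otherwise.}\end{cases}
$$
With $G_F$ denoting the rows of $G$ in $F$, define
$$
Z_\iota=\sum_b\mu(b)\exp\Big\{-\frac12\sum_{v\in F}\|r_v(b_v)\|^2\Big\},\qquad \Gamma_\iota=\frac1q\sum_{l\in J}(G_FQ_lG_F^\top)\otimes\zeta'_l\zeta_l'^\top.
$$

Condition further on $\varepsilon$ and on all rows of $G$ except the *free* rows $g_{u^0_l}$, $l\in J$. For $j\ge y$, the terms subtracted in $r_v(j)$ contain no free row. The free rows thus enter $r_v(j)$ only through
$$
q^{-1/2}\sum_{l\in J}(g_{u^0_l}^\top Q_lg_v)\zeta'_l.\tag{12}
$$
This vanishes when $a_v\ge w$, because then $Q_lg_v=0$ for every $l\in J$. Consequently no $h_v(j)$ with $j\ge y$ depends on the free rows.

In every nonzero term of $Z_\iota$, the nodes of $F$ are placed at stages $j\ge y$, so the exponential factor is determined by the outcome of these stages. First sum over the stages $j<y$. By (3), this contributes at most one for every value of the free rows.

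For each remaining partial assignment, (12) shows that $\{r_v(b_v)\}_{v\in F}$ is conditionally Gaussian with covariance $\Gamma_\iota$. Whatever its mean, the exponential factor has expectation at most $\det(\mathrm{Id}+\Gamma_\iota)^{-1/2}$. Summing over partial assignments by (3) gives $E\{Z_\iota\det(\mathrm{Id}+\Gamma_\iota)^{1/2}\}\le1$. By Markov's inequality and a union bound, with probability tending to one,
$$
Z_\iota\le3^q\det(\mathrm{Id}+\Gamma_\iota)^{-1/2}\quad\text{for all }\iota.\tag{13}
$$

*Step 3: the determinant.* There is a variable $\Theta\ge1$, with $\Theta=O_*(1)$, such that
$$
\sum_{l\in J'}\zeta_l^*\zeta_l^{*\top}\succeq\frac{w-i}\Theta\,\mathrm{Id}\tag{14}
$$
whenever $w-i\ge\sqrt m$, $J'\subset(i,w]$ and $|J'|\ge\gamma(w-i)/2$.

To see this, pass to the limit law and standardize the $\zeta_l$ by $\Lambda$. A centred strip of half-width $\gamma/8$ has standard Gaussian probability at most $\gamma/8$. For $s$ independent points in the plane, the empirical and true probabilities of some strip differ by more than $\epsilon$ with probability at most $Cs^Ce^{-cs\epsilon^2}$ (Vapnik & Chervonenkis, 1971). Take $\epsilon=\gamma/8$ and a union bound over the intervals. With probability tending to one as $m\to\infty$, no such strip contains more than $\gamma(w-i)/4$ points of any such interval. Then (14) holds with $\Theta=1+256\gamma^{-3}\|\Lambda^{-1}\|$. Smallest eigenvalues are continuous in $\zeta$, so Lemma 1 transfers the assertion to finite $q$.

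Consider now an index with $\zeta'=\zeta^*$ that satisfies (11), and let $F'=\{v\in F:w-a_v\ge\sqrt m\}$. We have $Q_l\succeq\sum_{v\in F':\,a_v<l}e_ve_v^\top$. By (14), the principal submatrix of $\Gamma_\iota$ belonging to $F'$ dominates
$$
\frac1{q\Theta}\big\{W_{F'F'}^\top\,\mathrm{diag}(w-a_v)\,W_{F'F'}\big\}\otimes\mathrm{Id}_2.
$$
Since $W_{F'F'}$ is triangular, and $(w-a_v)^2<m$ on $F\setminus F'$,
$$
\det(\mathrm{Id}+\Gamma_\iota)^{1/2}\ge\prod_{v\in F'}\frac{W_{vv}^2(w-a_v)}{q\Theta}\ge\frac{m^{|F|}}{\Theta^q}\prod_{v}\min\Big(1,\frac{W_{vv}^2}q\Big)\prod_{v:\,a_v<w}\Big(\frac{w-a_v}m\Big)^2.
$$
Here $E\log^+(q/W_{vv}^2)\le\log(q/v)+C$, which has a bounded average over $v$. By the Cauchy–Schwarz inequality and (1), uniformly in $w$,
$$
\frac1q\sum_{v:\,a_v<w}\log\frac m{w-a_v}\le\Big(\sum_j\Delta_j^2\Big)^{1/2}\Big(\sum_{i=1}^m\log^2\frac mi\Big)^{1/2}=O_*(1).
$$
Thus (13) gives $Z_\iota\le m^{-|F|}e^{qO_*(1)}$, uniformly over these indices.

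*Step 4: far layouts are few.* Fix $K$. Let $\mathcal B$ consist of the $\gamma$-far layouts for which some $\eta\in\mathcal H$ gives $R\le K$ and $L(m)\le K\log m$, with input $(G,Y^*)$. By Step 1, each of them contributes to one of the sums $Z_\iota$ of Step 3 a term of size at least
$$
m^{-|F|}(\log m)^{-(1-\gamma)q}e^{-(2K+2)q}.
$$
Summing over indices, we find $|\mathcal B|\le(\log m)^{(1-\gamma)q}e^{qO_*(1)}$.

Apply (5) with $\tau=(1-\gamma/2)\log\log m$. By Proposition 1, $\lim_m\limsup_qP(\theta\in\mathcal B)=0$. By Lemma 4, the probability that the posterior draw violates one of the two bounds involving $K$ becomes arbitrarily small for large $K$, uniformly in $m$. This proves (10).

*Step 5: from layouts to edges.* Let $d_v^+$ count the target nodes that follow $v$ in $\mathcal D_0$ and precede it in $\mathcal D$. Define $d_v^-$ with the two DAGs exchanged.

Among the nodes counted by $d_v^+$, consider triples $(u,u',u'')$ with $u'$ no later than $u$ in $\mathcal D_0$, and $u$ no later than $u''$ in $\mathcal D$. By the rearrangement inequality there are at least $\sum_{i\le d_v^+}i(d_v^++1-i)\ge(d_v^+)^3/6$ such triples. Let $y_0$ be the index of $u'$ among the target nodes in $\mathcal D_0$, and $y$ that of $u''$ in $\mathcal D$. Then $v\in F_0$, and the true index of $u$ lies in $J_0$. Therefore
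$$
\sum_{y_0,y}|F_0||J_0|\ge\frac16\sum_v(d_v^+)^3.
$$
If $\sum_vd_v^+\ge\alpha qm$, convexity shows that some pair $(y_0,y)$ has $|F_0||J_0|\ge\alpha^3qm/6$, so $\theta$ is $(\alpha^3/6)$-far. By (10), $\sum_vd_v^+/(qm)=o_*(1)$. The pair $(\mathcal D_0,\mathcal D)$ is exchangeable, so the same holds for $d_v=d_v^++d_v^-$.

Suppose that the edge between $v,v'\in\bar I$ is reversed. Each target node lying between them in $\mathcal D_0$ is then reversed with respect to at least one of them, so $|a_v-a_{v'}|\le d_v+d_{v'}$. For any $\alpha>0$, the proportion of nodes with $d_v>\alpha m$ is $o_*(1)$. By (1), the proportion of pairs with $|a_v-a_{v'}|\le2\alpha m$ is at most $4\alpha+o_*(1)$. Edges meeting $I$ form a vanishing proportion. Hence $\mathrm{SHD}(\mathcal D,\mathcal D_0)/\binom q2=o_*(1)$, and boundedness gives convergence in mean. □

### S5. *Proof of Proposition 3*

Given the data and $\theta_0$, the order within each true gap is uniform. Each pair in a common gap is thus misoriented with probability $1/2$, and (1) proves the first assertion. It remains to prove the second for all sufficiently large $m$.

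*One measurement.* By monotonicity take $n=\infty$. Let $0<\gamma\le1/4$ and $\gamma m\ge1$. Let $\mathcal B$ consist of the layouts for which $F=\{v:|a_v-b_v|>\gamma m\}$ has at most $\gamma q$ elements and for which, with input $(G,Y^*)$ and some $\eta\in\mathcal H$,
$$
R\le K,\qquad L(m)\le K\sqrt m,\qquad L(2\gamma m)\le K\sqrt{\gamma m}.\tag{15}
$$
Put $\tau=\frac12\log m-K$. By Lemma 4 and Proposition 1, we can choose $K$, independently of $\gamma$, so that $P(H<\tau)$ and the probability that the draw violates (15) add up to at most $1/4$ in the iterated limit.

For fixed $(u,\eta,F)$, apply (3) with
$$
h_v(j)=\frac{\phi_v(j)}{2\sqrt m}\quad(v\in F),\qquad h_v(j)=\frac{\phi_v(j)1(|j-a_v|\le\gamma m)}{2\sqrt{\gamma m}}\quad(v\notin F).
$$
For large $q$, each corresponding member of $\mathcal B$ has $\mu(b)\ge m^{-q/2}\gamma^{-q/4}e^{-(3K+1)q}$. Summing over $(u,\eta,F)$ gives
$$
|\mathcal B|\le m^{q/2}\gamma^{q/4}e^{(3K+2)q}.
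$$
This is at most $e^{q(\tau-1)}$ once $\gamma$ is small enough in terms of $K$.

If $\mathrm{SHD}(\mathcal D,\mathcal D_0)\le\gamma^2q^2/4$, the displacements of the nodes add up to at most $\gamma^2q^2/2$. At most $\gamma q$ nodes then move by more than $\gamma q/2$ positions. Applying (1) to both DAGs gives $|F|\le\gamma q$, outside an event of vanishing probability. By (5), $P\{\mathrm{SHD}(\mathcal D,\mathcal D_0)\le\gamma^2q^2/4\}\le1/2$ for large $m$ and then large $q$, as required.

*Few observational measurements.* By monotonicity take $n=\lceil\beta q\rceil$ with $\beta\ge4$. Constants may now depend on $\beta$. With probability tending to one, both $S$ and $U=\mathrm{Id}+S$ lie between $cn\Omega^{-1}$ and $Cn\Omega^{-1}$. Constructing $p_*$ from $nS^{-1}$ instead of $\Omega$ therefore preserves (7). By (4), that bound also holds for the marginal density of $X_{\bar I}$ given $(X_I,S)$.

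Given $S$, the precision matrix is Wishart with $n+q$ degrees of freedom and scale $U^{-1}$. Under $\mathcal D_0$, the predictive density of $X_{\bar I}$ is thus a product of Student densities. The factor for node $v$ has $n+v$ degrees of freedom and scale matrix
$$
\frac{U_{vv\mid<v}}{n+v}\big\{\mathrm{Id}+X_{<v}^\top(U_{<v,<v})^{-1}X_{<v}\big\}\succeq\frac c{W_{vv}^2}\Big(\mathrm{Id}+\frac1q\sum_{j<v}z_jz_j^\top\Big),
$$
where $U_{vv\mid<v}$ is the Schur complement. With probability tending to one, each factor is therefore at most $CW_{vv}^kD_{a_v}^{-1/2}$, where $D_j=\det(\mathrm{Id}+\sum_{l\le j}t_l\zeta_l\zeta_l^\top)$. Bayes' formula gives
$$
\frac1q\log\{q!\,p(\mathcal D_0\mid\text{data})\}\le O_*(1)+\sum_j\Delta_j\log^+\big(m^{k/2}D_j^{-1/2}\big).
$$
By Lemma 3, $E(m^{k/2}D_j^{-1/2}\mid t,\Lambda)\le C\Xi\omega_j^{-2}$ in the limit, so the right side is $O_*(1)$. Hence there is $K$, not depending on $m$, such that the posterior draw satisfies $p(\mathcal D\mid\text{data})\le e^{Kq}/q!$ with probability at least $3/4$, for large $m$ and then large $q$.

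Counting inversion tables, the number of orderings within distance $\gamma q^2$ of $\mathcal D_0$ is at most
$$
\binom{\lfloor\gamma q^2\rfloor+q}{q}\le q!\,\{e^2(\gamma+1/q)\}^q.
$$
For $\gamma=e^{-K-3}$, the reasoning used for (5) shows that $\mathrm{SHD}(\mathcal D,\mathcal D_0)>\gamma q^2$ with probability at least $1/2$. □
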